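# Exact Minimization of Clustering Objective Functions on Graphs with Small Independence Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph clustering objectives are NP hard to minimize, so one usually relaxes them or searches a small class of partitions that need not contain the optimum. We show that on unweighted graphs of bounded independence number, such as fixed-radius neighborhood graphs of bounded data, one can construct a small class that does contain it. This gives deterministic polynomial time algorithms for the exact two-way ratio cut and normalized cut, under a degree condition which excludes nearly complete graphs. The same holds for any fixed number of clusters if the optimal clusters are large compared with a vertex neighborhood. With no limit on the number of clusters, correlation clustering and, under a degree condition, modularity can be optimized exactly in quasi-polynomial time. For correlation clustering we locate the boundary: with fixed resolution $\lambda\in(0,1)$ and independence number at most $\alpha$, the problem is polynomial if $\lambda\le1/\alpha$, and otherwise it is not, unless FPT = W[1]. Under the same side conditions, all these problems can be solved in time $\exp(n^{1-1/d}\operatorname{polylog}n)$ on the neighborhood graph of any $n$ points in fixed dimension $d\ge 2$, for any radius.

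## 1 Introduction

A standard way to cluster data is to connect nearby points by edges and to minimize a quality function over the partitions of the resulting graph. There are exponentially many partitions, and the usual quality functions are NP hard to minimize. Von Luxburg, Bubeck, Jegelka and Kaufmann (2007) proposed to search a class of only polynomially many partitions. Their nearest neighbor clustering divides the data into small cells and tries all labelings that are constant on cells. They proved that this is statistically consistent. On a given sample, however, the best partition typically cuts through cells, and their method misses it.

We ask whether this loss is necessary. Can one construct a polynomial class that contains the best of *all* partitions of the given graph?

The answer comes from the same cells. A small cell of a neighborhood graph is a clique. Suppose that many vertices of a clique are nearly indifferent between their own cluster and one other cluster. Moving all of them together then improves the objective, because the cost is linear in their number and the gain is quadratic. So in an optimal partition only $O(t)$ vertices per cell have a preference weaker than $t$. This resembles the margin condition of classification theory (Mammen and Tsybakov, 1999), but here it is a consequence of optimality. For a fixed number of cells and clusters, it lets us halve the number of unknown labels by guessing a constant number of bits. After logarithmically many rounds the whole partition is known.

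The argument needs only that the graph has no large independent set. Write $\alpha(G)$ for the independence number. Under the side conditions of Section 2, we prove the following for unweighted graphs.

* If $\alpha(G)$ and the number of clusters are bounded, then ratio cut, normalized cut, correlation clustering and modularity can be optimized exactly in polynomial time. For the last two, the number of clusters may be unrestricted at quasi-polynomial cost (Theorem 2).
* On neighborhood graphs in $\mathbb R^d$, $d\ge2$ fixed, all these problems can be solved in time $\exp(\alpha(G)^{1-1/d}\operatorname{polylog}n)$. This is subexponential for every point set and every radius (Theorem 3).
* Correlation clustering with resolution $\lambda$ is polynomial on graphs with $\alpha(G)\le\alpha$ if and only if $\lambda\le1/\alpha$, assuming FPT $\ne$ W[1] (Theorems 2 and 4). In particular, cluster editing is polynomial for $\alpha\le2$, and quasi-polynomial but not polynomial for every $\alpha\ge3$.

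On general graphs these problems are NP hard (Bansal et al., 2004; Brandes et al., 2008; Bonsma et al., 2012), and cluster editing has no $2^{o(n)}$ algorithm under the exponential time hypothesis, ETH (Komusiewicz and Uhlmann, 2012). Earlier exact polynomial algorithms use properties such as well separated clusters (Ling and Strohmer, 2020), low rank (Veldt et al., 2017), bounded width or unit interval structure (Bonsma et al., 2012; Meeks and Skerman, 2020). Our graphs need have none of these.

Our technique is closest to approximation schemes for dense instances. Guessing approximate neighbor counts goes back to Arora et al. (1999) and Frieze and Kannan (1999). Fixing the clear-cut vertices and treating the others separately appears in Giotis and Guruswami (2006) and Karpinski and Schudy (2009). Deguchi et al. (2026) give efficient approximation schemes for normalized cut on dense graphs. The new ingredient is the margin bound at all scales, which turns approximation into exact optimization.

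## 2 Refinement clustering

Let $G=(V,E)$ be a graph with $n$ vertices. Put $s_{ij}=1$ if $i=j$ or $ij\in E$, and $s_{ij}=0$ otherwise. Write $s(A,B)=\sum_{i\in A,j\in B}s_{ij}$ and $\operatorname{cut}(S)=s(S,V\setminus S)$. Let $D$ be one plus the maximum degree. Vertices have weights, either $w_i=1$ for all $i$ or $w_i=\deg(i)$ for all $i$. In the second case we assume that there are no isolated vertices. For a clustering $f$ with clusters $S_k=f^{-1}(k)$ define

$$R(f)=\sum_k\frac{\operatorname{cut}(S_k)}{w(S_k)},\qquad Q_\lambda(f)=\sum_k\big(\operatorname{cut}(S_k)+\lambda\,w(S_k)^2\big).$$

The function $R$ is RatioCut for unit weights and Ncut for degree weights. With unit weights, $Q_\lambda$ is correlation clustering with resolution $\lambda$ (Veldt et al., 2018), and $\lambda=1/2$ gives cluster editing. With degree weights and $\lambda=1/w(V)$, minimizing $Q_\lambda$ maximizes modularity. The number $\lambda>0$ is a rational of polynomial bit length.

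We fix $\gamma\in(0,1)$ and $K\ge2$ and consider four problems.

* **(A)** Minimize $R$ over partitions into two nonempty clusters. We assume $\lambda^*w_{\max}^2\le1-\gamma$, where $\lambda^*=\min_{\emptyset\ne S\ne V}\operatorname{cut}(S)/(w(S)w(V\setminus S))$.
* **(B)** Minimize $R$ over partitions into $K$ nonempty clusters. We assume that some minimizer has $w(S_k)\ge8Dw_{\max}$ for all $k$.
* **(C)** Minimize $Q_\lambda$ over partitions into at most $K$ clusters. We assume $\lambda w_{\max}^2\le1-\gamma$.
* **(D)** Minimize $Q_\lambda$ over all partitions, under the same assumption as in (C).

Cutting off a vertex of minimum degree shows that the assumption in (A) holds for RatioCut if the minimum degree is at most $(1-\gamma)(n-1)$. It holds for Ncut if $2w_{\max}^2\le(1-\gamma)w(V)$. For cluster editing, the assumption in (C) and (D) always holds with $\gamma=1/2$.

The algorithm works with a partition of $V$ into *cells*. Two cells are neighbors if they are equal or joined by an edge, and distances between cells refer to this relation. Let $\Delta$ bound the number of neighbors of a cell. The trivial partition, with one cell and $\Delta=1$, is allowed.

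Each vertex has a *score* for each label $k\in\{1,\dots,K\}$, of the form

$$H_k(i)=\omega_k\big(s(i,S_k)-c_{ik}\big),\qquad \omega_k>0. \tag{1}$$

The rationals $\omega_k$ and $c_{ik}$ are given. The counts $s(i,S_k)$ belong to the unknown clustering. To guess them we use a version of the approximation of Frieze and Kannan (1999).

**Lemma 1 (Nets).** *Let $A$ be a 0/1 matrix with at most $p$ rows and at most $p$ columns, and let $\varepsilon\in(0,1)$. In time $2^{\operatorname{poly}(1/\varepsilon)}\operatorname{poly}(p)$ one can compute $2^{\operatorname{poly}(1/\varepsilon)}$ vectors such that for every 0/1 vector $x$, one of them satisfies $\|Ax-y\|_1\le\varepsilon p^2$.*

*Proof.* Maintain a subspace $F$, initially zero. Let $a_j^\perp$ be the component of column $j$ orthogonal to $F$, and put $\Gamma=\sum_{i,j}\langle a_i^\perp,a_j^\perp\rangle^2$. While $\Gamma>(\varepsilon/2)^4p^4$, some $j$ has $\sum_i\langle a_i^\perp,a_j^\perp\rangle^2>(\varepsilon/2)^4p^3$, and we add this column to $F$. Since $\|a_j^\perp\|_2^2\le p$, this lowers $\sum_i\|a_i^\perp\|_2^2\le p^2$ by more than $(\varepsilon/2)^4p^2$. So the process stops with $\dim F\le(2/\varepsilon)^4$.

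Then $\|(Ax)^\perp\|_2^2\le p\sqrt\Gamma\le(\varepsilon/2)^2p^3$. The projection of $Ax$ onto $F$ has norm at most $p^{3/2}$. A rational grid along the Gram–Schmidt basis, with $2^{\operatorname{poly}(1/\varepsilon)}$ points, approximates it within $(\varepsilon/2)p^{3/2}$. Finally, $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_2$. ∎

Figure 1 shows the algorithm. It produces a list of labelings of one target cell $Z_0$.

> Put $\ell=\lfloor\log_2n\rfloor+1$ and $\varepsilon=1/(64KL^3\Delta^4)$. Initially all vertices are undecided. For $j=0,\dots,\ell-1$, put $u=n/2^j$ and $\varrho=2(\ell-j)$, and do the following.
>
> 1. **Check.** Abandon the branch if a cell within distance $\varrho$ of $Z_0$ has more than $u$ undecided vertices.
> 2. **Guess.** For each cell $Z$ within distance $\varrho-1$, take the submatrix of $s$ whose rows are the undecided vertices of $Z$ and whose columns are the undecided vertices of its neighbors. Compute its net with $p=\Delta u$. Branch over all choices of one net vector $y_k$ per cell and label. Estimate $s(i,S_k)$ by $y_k(i)$ plus the contribution of the decided vertices. Give each undecided $i\in Z$ the provisional label of largest estimated score.
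> 3. **Confirm.** For each undecided $i$ in a cell within distance $\varrho-2$, compute scores $\widehat H_k(i)$ from the decided and provisional labels. Decide on label $a$ if $\widehat H_a(i)-\widehat H_k(i)>\frac{u}{4L}(\omega_a+\omega_k)$ for all $k\ne a$.
>
> If all vertices of $Z_0$ are decided at the end, output their labels.

Figure 1: *Refinement clustering with parameter $L$.*

## 3 Exactness of refinement clustering

Call a nonempty set $T\subseteq V$ *$\eta$-dense* if each of its vertices is nonadjacent to at most $\eta|T|$ other vertices of $T$. Then $s(T,T)\ge(1-\eta)|T|^2$. We use the following standard fact.

**Lemma 2.** *Let $\eta\in(0,1)$. Every nonempty set $A$ with independence number at most $\alpha$ contains an $\eta$-dense set of size at least $\eta^{\alpha-1}|A|$.*

*Proof.* If $A$ is not $\eta$-dense, some vertex has more than $\eta|A|$ non-neighbors in $A$. They form a set of independence number at most $\alpha-1$, and we use induction. For $\alpha=1$ the set is a clique. ∎

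**Theorem 1 (Exactness).** *Let $\mathcal B$ be the set of cells within distance $2\ell$ of $Z_0$. Let $f$ be a clustering with scores (1), and let $\eta\in(0,1)$. Assume that:*

1. *Every cell has independence number at most $\alpha$ and at most $\Delta$ neighbors.*
2. *All vertices in the cells of $\mathcal B$ have labels in $\{1,\dots,K\}$.*
3. *For all $a\ne b$ in $\{1,\dots,K\}$ and all $\eta$-dense $T\subseteq S_a$,*
$$\sum_{i\in T}\big(H_a(i)-H_b(i)\big)\ge\frac\eta2|T|^2(\omega_a+\omega_b).$$

*Then refinement clustering with $L=2K^2\eta^{-\alpha}$ outputs a list containing the restriction of $f$ to $Z_0$. The size of the list and the running time are at most $\exp\big(|\mathcal B|\,(K\Delta\eta^{-\alpha})^{O(1)}\log n\big)$.*

*Proof.* Define the margin of a vertex in a cell of $\mathcal B$ by

$$\mu(i)=\min_{b\ne f(i)}\frac{H_{f(i)}(i)-H_b(i)}{\omega_{f(i)}+\omega_b}.$$

Fix $Z\in\mathcal B$, labels $a\ne b$ and $t\ge0$. Let $A$ be the set of $i\in Z\cap S_a$ with $H_a(i)-H_b(i)\le t(\omega_a+\omega_b)$. If $A$ is nonempty, apply Condition 3 to the subset from Lemma 2. This gives $t\ge\eta^\alpha|A|/2$. Summing over $a,b$ yields

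$$|\{i\in Z:\mu(i)\le t\}|\le Lt\qquad\text{for all }t\ge0. \tag{2}$$

In particular all margins are positive, so $f(i)$ is the unique label of largest score.

We show by induction that some branch enters each round with all decided labels correct and passes the check. This is clear for $j=0$.

In Step 2, choose for each cell and label the net vector that approximates the true contribution of the undecided vertices. Let $e_k(i)$ be the resulting absolute error in $s(i,S_k)$. Its sum over all labels and all undecided vertices of a cell is at most $K\varepsilon\Delta^2u^2$. A provisional label can be wrong only if $\max_ke_k(i)\ge\mu(i)$. Take $t=u/(8L^2\Delta)$. By (2) and Markov's inequality, the number of wrong provisional labels in a cell is at most

$$Lt+\frac{K\varepsilon\Delta^2u^2}{t}=\frac{u}{4L\Delta}.$$

Hence every count $s(i,S_k)$ used in Step 3 has error at most $u/(4L)$. If the test accepts label $a$, then $a$ has the largest true score, so $a=f(i)$. If $\mu(i)>u/(2L)$, the test accepts $f(i)$. By (2), each cell within distance $\varrho-2$ retains at most $u/2$ undecided vertices. This completes the induction.

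After the last round $Z_0$ has at most $n/2^\ell<1$ undecided vertices. There are $\ell$ rounds, each with $2^{K|\mathcal B|\operatorname{poly}(1/\varepsilon)}$ branches, which gives the bounds. ∎

We now verify Condition 3 for the objective functions. Put $J_{ij}=s_{ij}-\lambda w_iw_j$ and extend $J$ to sets by summation. Then

$$Q_\lambda(f)=s(V,V)-\sum_kJ(S_k,S_k).$$

If $\lambda w_{\max}^2\le1-\gamma$ and $\eta=\gamma/2$, every $\eta$-dense set satisfies

$$J(T,T)\ge(1-\eta)|T|^2-(1-\gamma)|T|^2=\eta|T|^2. \tag{3}$$

**Lemma 3 (Optimal clusterings have margins).** *Condition 3 holds with $\eta=\gamma/2$ for every minimizer in (A), (C) and (D). In (D), the $K$ labels may denote any of the clusters, or empty ones. It holds with $\eta=1/4$ for every minimizer in (B) that satisfies the size assumption. In each case the numbers $\omega_k,c_{ik}$ come from a list of $n^{O(K)}$ possibilities that can be enumerated.*

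*Proof. Problems (C) and (D).* Let $H_k(i)=J(i,S_k)$, so that $\omega_k=1$ and $c_{ik}=\lambda w_iw(S_k)$. Moving $T$ from $S_a$ to $S_b$ changes $Q_\lambda$ by

$$2\big(J(T,S_a)-J(T,S_b)-J(T,T)\big).$$

This is nonnegative, and (3) gives Condition 3. The only unknown parameters are the integers $w(S_k)\le n^2$.

*Problem (A).* We have

$$Q_{\lambda^*}(\{S,V\setminus S\})=\lambda^*w(V)^2+2\big(\operatorname{cut}(S)-\lambda^*w(S)w(V\setminus S)\big).$$

The bracket is nonnegative for all $S$, and it vanishes at the minimizers of $R$. These therefore minimize $Q_{\lambda^*}$ among partitions into at most two clusters, and the previous argument applies. The value $\lambda^*$ is a fraction with numerator and denominator at most $n^4$.

*Problem (B).* Put $W_k=w(S_k)$, $\lambda_k=\operatorname{cut}(S_k)/W_k$ and

$$g_k(i)=s(i,V)-2s(i,S_k)-\lambda_kw_i.$$

For both choices of weights $\lambda_kw_i\le D$, so $|g_k(i)|\le2D$. Let $T\subseteq S_a$ be $\frac14$-dense. Then $|T|\le4D/3$, and $\tau=w(T)\le W_k/6$ for all $k$. In particular $S_a\setminus T$ is nonempty. Write $G_k=\sum_{i\in T}g_k(i)$. Moving $T$ to $S_b$ changes $R$ by

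$$\frac{-G_a-s(T,T)}{W_a-\tau}+\frac{G_b-s(T,T)}{W_b+\tau}\ \ge0.$$

Rearranging gives

$$\frac{G_b}{W_b}-\frac{G_a}{W_a}\ge\frac{s(T,T)+G_a\tau/W_a}{W_a-\tau}+\frac{s(T,T)+G_b\tau/W_b}{W_b+\tau}.$$

Here $s(T,T)\ge\frac34|T|^2$ and $|G_k|\tau/W_k\le2Dw_{\max}|T|^2/W_k\le\frac14|T|^2$. So the right side is at least $\frac37|T|^2(1/W_a+1/W_b)$.

Take $H_k(i)=-g_k(i)/(2W_k)$. This has the form (1) with $\omega_k=1/W_k$, and Condition 3 follows from $3/14\ge1/8$. The parameters are determined by the integers $W_k$ and $\operatorname{cut}(S_k)$. ∎

**Theorem 2 (Bounded independence number).** *Fix $\alpha,\gamma,K$, and consider graphs with $\alpha(G)\le\alpha$.*

1. *Problems (A), (B) and (C) can be solved in deterministic polynomial time.*
2. *Problem (D) can be solved in deterministic time $\exp(O(\log^cn))$, for an absolute constant $c$.*
3. *Problem (D) can be solved in deterministic polynomial time if, in addition, $\lambda w_{\max}^2\le1/\alpha$.*

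*Proof.* Use the single cell $V$. Run refinement clustering for every parameter choice of Lemma 3, and return the best feasible partition in the lists. Theorem 1 proves Part 1. For the other parts it suffices to bound the number of clusters.

Order the clusters of a minimizer in (D) by decreasing size, and let $U_j=\bigcup_{k\ge j}S_k$. We may repartition $U_j$ into the $\eta$-dense set of Lemma 2, with $\eta=\gamma/2$, and singletons. Since $J_{ii}>0$, optimality and (3) give

$$|S_j||U_j|\ge\sum_{k\ge j}J(S_k,S_k)\ge\eta^{2\alpha-1}|U_j|^2.$$

Thus $|U_{j+1}|\le(1-\eta^{2\alpha-1})|U_j|$, and there are $O(\log n)$ clusters. Theorem 1 with that many labels proves Part 2.

For Part 3, take a minimizer with as few clusters as possible. Merging two of its clusters strictly increases $Q_\lambda$, so

$$s(S_a,S_b)<\lambda w(S_a)w(S_b)\le|S_a||S_b|/\alpha.$$

For $\alpha=1$ this forces a single cluster. For $\alpha\ge2$ we use a theorem of Pfender (2012): there is a number $K_\alpha$ such that every $K_\alpha$-partite graph with edge density greater than $1-1/\alpha$ between any two parts contains a clique on $\alpha+1$ vertices. Applied to the complement of $G$, it shows that there are fewer than $K_\alpha$ clusters. Now apply Part 1. ∎

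The *$r$-neighborhood graph* of a sample joins points at distance at most $r$. If the data space is covered by $m$ sets of diameter at most $r$, its independence number is at most $m$, whatever the sample.

**Corollary 1 (Samples).** *Draw points i.i.d. from a Borel probability measure $\mathbb P$ on a totally bounded metric space, and fix $r>0$. Almost surely, for all large $n$, the optimal two-way RatioCut of the $r$-neighborhood graph is found in polynomial time. If $\mathbb P$ has a bounded density with bounded support in $\mathbb R^d$ and $r$ is small enough, the same holds for two-way Ncut, and modularity is maximized over all partitions in quasi-polynomial time.*

*Proof.* If two independent points are almost surely within distance $r$, the graph is complete and RatioCut is trivial. Otherwise the edge density converges almost surely to a limit below one, so the assumption of (A) eventually holds for some $\gamma>0$.

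In the second case, Hoeffding's inequality and the Borel–Cantelli lemma give $w_{\max}=O(nr^d)$ eventually. The support is covered by $m=O(r^{-d})$ sets of diameter at most $r$. So eventually no vertex is isolated, and $w(V)\ge n^2/m-n$ by the Cauchy–Schwarz inequality. Hence $w_{\max}^2/w(V)=O(r^d)$, and the assumptions of (A) and (D) hold for small $r$. ∎

## 4 Implementation on neighborhood graphs using separators

When the radius shrinks, the independence number grows and Theorem 2 no longer applies. But Theorem 1 is local: the list for a cell depends only on the cells within distance $O(\log n)$. We can therefore compute a short list for each cell and combine the lists by dynamic programming.

Separators made of cliques are a known tool for geometric graphs (de Berg et al., 2020). The obstacle for cut problems is that a large clique can be split in exponentially many ways. The lists remove this obstacle.

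**Theorem 3 (Neighborhood graphs).** *Fix $d\ge2$, $\gamma$ and $K$. Given any $n$ points in $\mathbb R^d$ and any $r>0$, let $G$ be their $r$-neighborhood graph. Each of the problems (A)–(D) on $G$, under its stated assumption, can be solved in deterministic time*

$$\exp\big(O(\alpha(G)^{1-1/d}\log^cn)\big),$$

*where $c$ depends only on $d$.*

*Proof.* As cells take the $m$ nonempty cubes of a grid with side length $r/d$. Every cell is a clique and has at most $\Delta=(2d+1)^d$ neighbors. At most $(2d\varrho+1)^d$ cells lie within distance $\varrho$ of a given cell. Greedy selection gives $m\le\Delta\,\alpha(G)$.

*Step 1: few clusters meet any region.* This step is needed only for (D). Fix a minimizer. Call a cell $Z$ a *peak* of a cluster $S$ if $S$ meets $Z$ and no neighbor of $Z$ contains more than $2|S\cap Z|$ vertices of $S$. From any cell that meets $S$ we reach a peak in at most $\log_2n$ steps, by repeatedly doubling the size of the intersection.

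Fix $Z$ and $t\ge1$. Suppose that $N\ge1$ clusters $S_k$ have a peak at $Z$ and satisfy $t\le|S_k\cap Z|<2t$. Let $T$ be the union of the sets $T_k=S_k\cap Z$, so that $|T|\ge Nt$. For $i\in T_k$ we have $J(i,S_k)\le s(i,S_k)\le4\Delta t$. Making $T$ a new cluster changes $\sum_kJ(S_k,S_k)$ by

$$J(T,T)+\sum_k\big(J(T_k,T_k)-2J(T_k,S_k)\big)\ge\gamma|T|^2-8\Delta t|T|.$$

By optimality this is not positive, so $N\le8\Delta/\gamma$. Summing over dyadic $t$ shows that each cell is a peak of $O(\log n)$ clusters. Consequently $O(\log^{d+1}n)$ clusters meet the cells within distance $2\ell$ of any given cell.

*Step 2: lists.* Apply Theorem 1 to every cell, with $\alpha=1$ and all parameter choices of Lemma 3. We have $|\mathcal B|=O(\log^dn)$. The number of labels is constant in (A)–(C) and $O(\log^{d+1}n)$ in (D). In time $\exp(\operatorname{polylog}n)$ we obtain a list for each cell that contains the restriction of our fixed minimizer. In (D) we regard the list entries as partitions of the cell into $O(\log^{d+1}n)$ unnamed pieces.

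*Step 3: ordering the cells.* We use the separator theorem of Miller et al. (1997). Suppose that no point of $\mathbb R^d$ lies in more than a constant number of $m'$ given balls. Then one can delete $O(m'^{1-1/d})$ balls and split the rest into two groups, each of at most $\frac{d+1}{d+2}m'$ balls, with no intersections between the groups.

This applies to every subset of cells, by placing balls of radius $d^2$ at their integer grid coordinates. Exhaustive search finds such separators within our time bound. Order the cells recursively: first the separator, then one group, then the other.

Call a processed cell *active* if it has an unprocessed neighbor. All active cells lie in the separators along the current path of the recursion. Their sizes are bounded by a geometric series, so at most $a=O(m^{1-1/d})$ cells are active at any time.

*Step 4: dynamic programming.* For (A)–(C), a state consists of one list entry for each active cell and, for each label, the weight and the number of cut edges accumulated so far. All edges from the next cell to processed vertices end in active cells, so states can be updated exactly. The reachable final states give the objective values of all labelings composed from the lists. We return the best feasible one.

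For (D) we follow the idea of the treewidth algorithm of Meeks and Skerman (2020). Call a cluster *open* if it meets an active cell. A state records:

* one list entry for each active cell;
* the grouping of their pieces into open clusters;
* the weight accumulated by each open cluster.

For each state we store the largest value of $\sum_ks(S_k,S_k)-\lambda\sum_{k\text{ closed}}w(S_k)^2$ on the processed vertices. Each piece of the next cell joins an open cluster or starts a new one. A cluster is closed once it meets no active cell.

Every run describes a partition and evaluates it correctly. The clusters of a minimizer are connected, because splitting a disconnected cluster lowers $Q_\lambda$. A connected cluster with both processed and unprocessed vertices is open. So the minimizer is described by some run.

In both cases the number of states and transitions is $\exp(a\operatorname{polylog}n)$. ∎

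For points in the unit cube and $r\le1$, the running time is $\exp(r^{-(d-1)}\operatorname{polylog}n)$.

## 5 Hardness

The quasi-polynomial bound in Theorem 2 cannot be made polynomial, and the threshold $1/\alpha$ is exact.

**Theorem 4 (Sharp threshold).** *Fix $\alpha\ge2$ and a rational $\lambda\in(1/\alpha,1)$. Consider the minimization of $Q_\lambda$ with unit weights over all partitions, on graphs covered by $\alpha$ cliques. It has no polynomial time algorithm unless FPT = W[1], and no $n^{o(\sqrt{\log n})}$ time algorithm unless ETH fails.*

*Proof.* Write $\lambda=p/q$, $\beta=1-\lambda$ and $\kappa=2pq$. Minimizing $Q_\lambda$ amounts to maximizing the *gain*, in which each pair inside a cluster contributes $\beta$ if adjacent and $-\lambda$ otherwise.

We reduce from Multicolored Clique, which is W[1]-hard in the number of colors (Fellows et al., 2009). The input is a graph on $\{1,\dots,N\}$ with $k\ge3$ color classes. The question is whether some clique has one vertex of each color. We may assume that every two classes are joined by an edge.

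Encode vertex $v$ by $x_v=\kappa(q-p)(3Nv^2+v)$. The sum $x_u+x_v$ determines $u+v$ and $u^2+v^2$, hence $\{u,v\}$. The numbers $x_v$ and $\lambda(x_u+x_v)/\beta$ are multiples of $\kappa$. Let $M=O(N^3)$ be a multiple of $\kappa$ that exceeds all of them.

*Chains.* There will be $k^2$ large cliques, called *anchors*: one anchor $A_j$ per color, and two anchors $A_\pi,A'_\pi$ per pair of colors $\pi=\{j<j'\}$. For each $\pi$ create three *chains* $X_\pi,Y_\pi,Z_\pi$, each of $M$ vertices. Each chain has two ends. The first is $A_\pi$, and the second is $A_j$, $A_{j'}$ or $A'_\pi$, respectively. All chain vertices are mutually adjacent, except that there are no edges between $X_\pi$ and $Y_\pi$ for the same $\pi$.

Call a clustering *regular* if the anchors are unsplit and lie in distinct clusters, and every chain vertex lies with one of its two ends. Let $t_C$ count the vertices of chain $C$ that lie with its first end. The gain among chain vertices is then

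$$\beta\sum_C\left[\binom{t_C}2+\binom{M-t_C}2\right]+\beta\sum_{\{C,C'\}}(M-t_C)(M-t_{C'})+\sum_\pi\big[\beta t_{Z_\pi}(t_{X_\pi}+t_{Y_\pi})-\lambda t_{X_\pi}t_{Y_\pi}\big],$$

where $\{C,C'\}$ ranges over pairs of chains ending at the same color anchor. Completing squares turns this into

$$\text{const}-\Psi(t)-\sum_C\psi_C(t_C),$$

where $\psi_C(t)=\tau_Ct-\sigma_Ct^2$ and

$$\Psi(t)=\frac\beta2\sum_{\{C,C'\}}(t_C-t_{C'})^2+\frac1{2\lambda}\sum_\pi\big(\lambda(t_{X_\pi}+t_{Y_\pi})-\beta t_{Z_\pi}\big)^2.$$

For $X$ and $Y$ chains, $\sigma_C=(\beta k+\lambda)/2$ and $\tau_C=\beta M(k-1)$. For $Z$ chains, $\sigma_C=\beta+\beta^2/(2\lambda)$ and $\tau_C=\beta M$. In both cases $\sigma_C>0$, and $\kappa\sigma_C$ and $\tau_C$ are integers.

*Preferences.* The *allowed values* of $X_\pi$ and $Y_\pi$ are the codes of the vertices of color $j$ and $j'$, respectively. Those of $Z_\pi$ are the numbers $\lambda(x_u+x_v)/\beta$ for edges $uv$ between these two colors.

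Let $\Lambda$ be an integer of polynomial size that exceeds every $|\psi_C'|$ on $[0,M]$. Let $\varphi_C$ interpolate $\psi_C$ linearly between consecutive allowed values. Continue it with slope $\Lambda$ before the first allowed value and slope $-\Lambda$ after the last. Then $\varphi_C$ is concave with integer slopes. Also $\varphi_C\le\psi_C$ on $[0,M]$, with equality exactly at the allowed values.

Give the $i$-th vertex of $C$ the *preference* $\varphi_C(i)-\varphi_C(i-1)$. By concavity, the largest total preference of $t$ vertices of $C$ is $\varphi_C(t)-\varphi_C(0)$.

*Anchors.* Let $n_0$ be the number of chain vertices and put $B=\Lambda+2n_0+1$. Number the anchors $A^1,\dots,A^{k^2}$. Anchor $A^h$ is a clique consisting of $\alpha$ blocks, each of size $b\rho^h$. Here $b$ is the least multiple of $q$ that is at least $(B+\Lambda)/\beta$, and $\rho$ is an integer constant with

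$$\frac1{\rho-1}<\min\{\beta/8,\ \lambda-1/\alpha\}.$$

Vertices of different anchors are adjacent exactly when their blocks have the same index.

Join each vertex of an $X$ or $Z$ chain to block 1 of every anchor, and each vertex of a $Y$ chain to block 2 of every anchor. The graph is now covered by $\alpha$ cliques. Add further edges so that a chain vertex with preference $z$ has exactly $\lambda|A|+B+z$ neighbors in its first end $A$, and exactly $\lambda|A'|+B$ neighbors in its second end $A'$. This is possible because $\lambda>1/\alpha$ and $b$ is large enough. The gain of this vertex with a whole anchor is $B+z$ for the first end, $B$ for the second, and negative for all others.

*Optimal clusterings are regular.* The chains and the anchors below $A^h$ together have at most $|A^h|/(\rho-1)$ vertices. Call this number $N_h$. We show by downward induction on $h$ that $A^h$ lies in one cluster, which meets no other anchor.

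By induction, the clusters meeting $A^h$ contain at most $N_h$ other vertices. Suppose that $y\ge1$ vertices of $A^h$ lie outside its largest piece. Each of them is separated from at least half of $A^h$, so at least $y|A^h|/4$ pairs are separated. Moving these $y$ vertices to the largest piece gains at least $\beta y|A^h|/4-2yN_h>0$, a contradiction.

Next, a vertex of a smaller anchor in the cluster of $A^h$ would contribute at most $(1/\alpha-\lambda)|A^h|+N_h<0$. It would be better off alone. This completes the induction.

Finally, a chain vertex contributes at least $B-\Lambda-n_0>n_0$ with one of its ends, and at most $n_0$ anywhere else. So the clustering is regular.

*Conclusion.* For a computable constant $g_0$, the optimal gain is

$$g_0-\min_t\Big(\Psi(t)+\sum_C(\psi_C-\varphi_C)(t_C)\Big).$$

It equals $g_0$ exactly when some choice of allowed values has $\Psi(t)=0$. This means that all chains at $A_j$ encode the same vertex $v_j$ and that every pair $v_jv_{j'}$ is an edge.

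The graph has $n=2^{O(k^2)}N^{O(1)}$ vertices, which proves the first claim. For the second, take a 3-coloring instance with $\nu$ vertices and split them evenly into $k=\lceil\nu^{1/3}\rceil$ groups. Use the proper colorings of each group as a color class, and join compatible colorings. Then $\log n=O(\nu^{2/3})$, so time $n^{o(\sqrt{\log n})}$ would be $2^{o(\nu)}$. ∎

The assumption in (A) cannot simply be dropped either. We adapt the reduction of Bonsma et al. (2012).

**Proposition 1.** *Without that assumption, two-way RatioCut is NP hard on graphs with $\alpha(G)\le3$.*

*Proof.* Max-Cut is NP hard for graphs $H$ of maximum degree three (Yannakakis, 1978), and we may discard components equal to $K_4$. Let $H$ have $e\ge1$ edges, and put $M=7e$. Attach a separate copy of $K_{M,M}$ at each vertex of $H$, identifying that vertex with one vertex of the copy. Call the result $H'$ and its order $n$. Its complement $G$ has $\alpha(G)\le3$. Minimizing RatioCut on $G$ maximizes the density $\operatorname{cut}_{H'}(S)/(|S|(n-|S|))$, and we may assume $|S|\le n/2$.

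Splitting every copy along its two sides gives density at least $2M/n$. For $|S|<n/4$ the density is at most $(M+3)/(3n/4)<2M/n$. For $n/4\le|S|<n/2$ it is at most $(M+4e/n)/(n/2+1)<2M/n$. For $|S|=n/2$, any other way of splitting a copy loses at least $M>e$ edges. So an optimal $S$ splits each copy along its sides and induces a maximum cut of $H$. ∎

## 6 Discussion

Von Luxburg et al. (2007) contrasted optimization over all partitions with optimization over a polynomial class. For the graphs and objectives of Part 1 of Theorem 2, both can be done at once. The class has to depend on the edges, and it has to allow cells to be split. But optimality leaves only $O(\log n)$ bits of freedom in how they are split. In particular, problems (A) and (C) have only polynomially many optimal partitions on these graphs.

We make no new statistical claim. Our algorithms return exact minimizers, so existing limit theorems for such minimizers, for example those of García Trillos et al. (2016), apply to the output whenever their hypotheses and ours both hold.

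The results are theoretical. The exponents are large, and in Theorem 2 our bound on the exponent grows exponentially with $\alpha$. We treat only unweighted graphs, and we do not handle hard balance constraints. We do not know whether problem (A) can be solved in time $g(\alpha,\gamma)\,n^{O(1)}$ for some function $g$, or whether the exponent $1-1/d$ in Theorem 3 is optimal.
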